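\documentclass{amsart}

\usepackage{amsthm,amssymb,mathtools}

\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\prob}{\mathsf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\allowdisplaybreaks

\begin{document}

\title[Strassen's law without mixing]{Self-similar Gaussian processes: Strassen's law without mixing and its limit sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G15, 60G18, 60F15, 60F17, 60G10}


\keywords{Self-similar Gaussian process, asymptotic growth, functional law of the iterated logarithm, cluster set, spectral measure, Gaussian Volterra process}

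\begin{abstract}
We study the growth of an arbitrary continuous centered self-similar Gaussian process with positive exponent, assuming nothing about the decay of its correlations.
We prove that its rescaled paths up to time $t$ almost surely fill a deterministic convex set, with error $O((\log\log t)^{1/4})$.
This yields a functional law of the iterated logarithm for every such process, and it follows from a convexity theorem for all centered stationary Gaussian sequences in separable Banach spaces.
We then find all cluster sets of ergodic processes: in spectral coordinates, they are exactly the nonempty weakly closed solid subsets of the unit ball.
We also give a sharp inner bound for the cluster set in terms of the local dimension of the spectral measure.
\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Let $X=\{X_t,t\ge0\}$ be a continuous centered Gaussian process that is self-similar with exponent $\rho>0$, and let $\sigma^2=\ME X_1^2$.
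Mishura, Ralchenko and Shklyar \cite[Theorem~2.1]{MRS} combined the Lamperti transform $Y_s=e^{-\rho s}X_{e^s}$ with a theorem of Marcus \cite{Marcus} and obtained
\begin{equation}\label{eq:MRS}
\limsup_{t\to\infty}\frac{|X_t|}{t^\rho\sqrt{2\log\log t}}\le\sigma\quad\text{a.s.}
\end{equation}
They applied this bound to the Volterra process
\begin{equation}\label{eq:volterra}
X_t=\int_0^t s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du\,dW_s
\end{equation}
and to drift estimation; see \cite{MRY} for further statistical applications.
The strength of \eqref{eq:MRS} is that it holds whatever the memory of $X$ is.
It leaves open how such a process actually grows, and which shapes its paths take when they are large.

The answer is classical when the memory fades.
If the correlation function of $Y$ tends to zero, then \eqref{eq:MRS} is an equality \cite{Pickands}.
Under decorrelation conditions one also has Strassen's law \cite{Strassen}: the limit points of $X_{t\,\cdot}/(t^\rho\sqrt{2\log\log t})$ form the unit ball of the Cameron--Martin space.
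See \cite{Oodaira,Lai,CK,Arcones}, the survey \cite{TC} and the recent paper \cite{SS}; Chung's law for \eqref{eq:volterra} is proved in \cite{TWY}.
Similarly, a normalized independent Gaussian sample in a Banach space converges to this ball \cite{Goodman}, and convex hulls of weakly dependent samples are treated in \cite{DP}.
In all such results known to us, the lower bounds come from some form of asymptotic independence.

We remove this assumption altogether.
Our first result (Theorems~\ref{th:convex} and~\ref{th:strassen}) says that the paths $a^{-\rho}X_{a\,\cdot}$, $1\le a\le t$, always fill a deterministic convex set, up to an error $O((\log\log t)^{1/4})$.
The support function of this set is an expected maximum.
Divided by $\sqrt{2\log\log t}$, the set need not converge, and the cluster set of $X$ is its upper limit.
That the \emph{convex hull} of the paths is close to a deterministic set follows from Gaussian concentration.
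The new point is that the paths leave no holes in their hull, although no independence is available to produce them.

Our second result (Theorem~\ref{th:all}) describes all cluster sets of ergodic processes.
In spectral coordinates they are exactly the nonempty weakly closed subsets of the unit ball that contain, together with $f$, every function of smaller modulus.
Thus an ergodic process can have any constant from $[0,\sigma]$ in \eqref{eq:MRS}.
It can attain equality in \eqref{eq:MRS} and still violate Strassen's law, and its cluster set can be non-convex.
This differs from sums of independent identically distributed vectors, where a nonempty cluster set is a multiple of the ball \cite{Alexander}; non-convex cluster sets appear there under other normalizations \cite{EK}.

Our third result (Theorems~\ref{th:inner} and~\ref{th:sharp}) connects growth with memory.
It gives an explicit set contained in the cluster set, in terms of how often the correlations are large, or of the local dimension of the spectral measure.
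For every prescribed local dimension there is a process whose cluster set is exactly this set.

The main step is the following observation.
Consider a stationary Gaussian family on a finite cyclic group and choose an index from its Gibbs distribution.
Seen from that index, the family has a log-concave density with respect to its original law, at every temperature.
By an inequality of Harg\'e \cite{Harge}, the chosen value is therefore close to the gradient of the free energy, and these gradients form a convex set up to closure.
Reaching a prescribed value by exponential tilting is the usual device of large deviation theory.
The constraints in Theorem~\ref{th:inner} are those of Derrida's generalized random energy model \cite{Derrida}.
Our examples are measures with restricted binary digits, a classical construction that was used for Gaussian persistence in \cite{FFM}.

The rest of the text is arranged as follows.
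Section~\ref{s:2} contains the convexity theorem for stationary sequences.
In Section~\ref{s:3} we derive the functional law for self-similar processes.
Section~\ref{s:4} deals with the inner bound and with Volterra processes.
In Section~\ref{s:5} we construct processes with prescribed cluster sets.
The known Gaussian inequalities that we use are stated in Appendix~\ref{s:A}.

\section{Convexity of stationary Gaussian samples}\label{s:2}

Let $\{V_n,n\in\Z\}$ be a stationary centered Gaussian sequence in a real separable Banach space $\BB$.
For $\ell\in\BB^*$ put $|\ell|_2=(\ME\ell(V_0)^2)^{1/2}$.
After rescaling, we assume that $|\ell|_2\le\|\ell\|$ for all $\ell$.
Denote
\[
m=\ME\|V_0\|,\qquad u_T=\sqrt{2\log T},\qquad
K=\{y\in\BB:\ \ell(y)\le|\ell|_2\ \text{for all }\ell\in\BB^*\}.
\]
The set $K$ is the unit ball of the Cameron--Martin space of $V_0$, and it is compact in $\BB$.
For $T\ge1$ define
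\[
h_T(\ell)=\ME\max_{1\le n\le T}\ell(V_n),\qquad
K_T=\{y\in\BB:\ \ell(y)\le h_T(\ell)\ \text{for all }\ell\in\BB^*\}.
\]
If $n^*$ is an index at which $\ell(V_n)$ is maximal, then $\ME V_{n^*}\in K_T$.
Hence $h_T$ is the support function of the closed convex set $K_T$.
These sets increase with $T$, and
\begin{equation}\label{eq:KT}
K_T\subset u_TK,\qquad K_{2T}\subset K_T+K\qquad(T\in\mathbb N).
\end{equation}
The first inclusion follows from \eqref{eq:max}.
For the second one, note that the maxima of $\ell(V_n)$ over the two halves of $\{1,\dots,2T\}$ have mean $h_T(\ell)$ and variance at most $|\ell|_2^2$, so that $h_{2T}(\ell)\le h_T(\ell)+|\ell|_2$.

Let $d_H$ be the Hausdorff distance in $\BB$, and let $C$ be the set of all limits
\begin{equation}\label{eq:C}
\lim_{i\to\infty}y_i/u_{T_i},\qquad T_i\to\infty,\quad y_i\in K_{T_i}.
\end{equation}

\begin{thm}\label{th:convex}
For every sequence $\{V_n\}$ as above the following holds.
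\begin{enumerate}
\item For every integer $T\ge3$ and every $y\in K_T$,
\begin{equation}\label{eq:point}
\ME\min_{1\le n\le T}\|V_n-y\|\le3m+2+2\sqrt{\log\lceil\log T\rceil}.
\end{equation}
\item Almost surely, $d_H(\{V_1,\dots,V_T\},K_T)=O\bigl((\log T)^{1/4}\bigr)$ as $T\to\infty$.
\item Almost surely, the sequence $V_n/u_n$ is relatively compact, and its set of limit points is $C$.
\end{enumerate}
\end{thm}

We precede the proof with two finite-dimensional lemmas.
The first one contains the main idea.

\begin{lemma}\label{l:cyclic}
Let $\{U_n,n\in\Z_P\}$ be a centered Gaussian family in $\R^N$ whose law is invariant under the shifts of the cyclic group $\Z_P$.
Let $\|\cdot\|$ be a norm on $\R^N$.
If $y\in\R^N$ satisfies $\langle\theta,y\rangle\le\ME\max_n\langle\theta,U_n\rangle$ for all $\theta\in\R^N$, then
\[
\ME\min_n\|U_n-y\|\le\ME\|U_0\|.
\]
\end{lemma}

\begin{proof}
The function $F(\theta)=\ME\log\sum_ne^{\langle\theta,U_n\rangle}$ is smooth, and $F(\theta)\ge\langle\theta,y\rangle$.
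Let $\theta_\varepsilon$ minimize $F(\theta)-\langle\theta,y\rangle+\varepsilon|\theta|^2$.
Then $\varepsilon|\theta_\varepsilon|^2\le F(0)$, and so $\nabla F(\theta_\varepsilon)-y=-2\varepsilon\theta_\varepsilon\to0$ as $\varepsilon\downarrow0$.
Therefore it suffices to consider $y=\nabla F(\theta)$ for some $\theta$.

Put $p_n=e^{\langle\theta,U_n\rangle}/\sum_ke^{\langle\theta,U_k\rangle}$ and $\psi=Pp_0$.
By shift invariance,
\[
\ME\psi=1,\qquad y=\ME\sum_np_nU_n=\ME[\psi U_0].
\]
Write $U_n=A_n\zeta$, where $\zeta$ is a standard normal vector and the $A_n$ are matrices.
The function
\[
\psi=P\Bigl(\sum_k e^{\langle\theta,(A_k-A_0)\zeta\rangle}\Bigr)^{-1}
\]
is log-concave in $\zeta$.
Theorem~\ref{th:harge}, applied to the convex function $\zeta\mapsto\|A_0\zeta\|$, gives $\ME[\psi\|U_0-y\|]\le\ME\|U_0\|$.
Using shift invariance once more, we get
\[
\ME\min_n\|U_n-y\|\le\ME\sum_np_n\|U_n-y\|=\ME[\psi\|U_0-y\|]\le\ME\|U_0\|.\qedhere
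\]
\end{proof}

\begin{lemma}\label{l:interval}
Inequality \eqref{eq:point} holds if $\BB=\R^N$, the vector $V_0$ is standard normal, and the norm $\|\cdot\|$ does not exceed the Euclidean norm.
\end{lemma}

\begin{proof}
We wrap the sequence around a long circle.
Let $L=\lceil\log T\rceil\ge2$ and $P=LT$.
Let $[k]\in\{0,\dots,P-1\}$ be the residue of $k$ modulo $P$.
Take independent copies $V^{(c)}$, $c\in\Z_P$, of the sequence and put
\[
U_n=P^{-1/2}\sum_{c\in\Z_P}V^{(c)}_{[n-c]},\qquad n\in\Z_P.
\]
The law of this family is shift invariant, and each $U_n$ is standard normal.
If $c\notin\{2,\dots,T\}$, then $[1-c],\dots,[T-c]$ are consecutive integers.
Separating the remaining $T-1$ terms, we obtain
\begin{equation}\label{eq:split}
U_n=\sqrt{1-\varepsilon}\,V_n'+\sqrt\varepsilon\,V_n'',\quad 1\le n\le T,\qquad\varepsilon=\frac{T-1}P\le\frac1L.
\end{equation}
Here $(V_n')_{n\le T}$ has the law of $(V_n)_{n\le T}$, and $V''$ is an independent Gaussian family of standard normal vectors.

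By \eqref{eq:split} and Jensen's inequality, $\ME\max_{n\in\Z_P}\langle\theta,U_n\rangle\ge\sqrt{1-\varepsilon}\,h_T(\theta)$.
Thus Lemma~\ref{l:cyclic} applies to $y'=\sqrt{1-\varepsilon}\,y$.
Let $D_l$, $1\le l\le L$, be the minimum of $\|U_n-y'\|$ over $(l-1)T<n\le lT$.
The $D_l$ have the same law, so \eqref{eq:max} and Lemma~\ref{l:cyclic} give
\[
\ME D_1\le\ME\min_lD_l+\sqrt{2\log L}\le m+\sqrt{2\log L}.
\]
Also, $\sqrt\varepsilon\,\ME\max_{n\le T}\|V_n''\|\le\sqrt\varepsilon\,(m+u_T)\le m+\sqrt2$ by \eqref{eq:max}.
Now \eqref{eq:split} yields
\[
\sqrt{1-\varepsilon}\,\ME\min_{n\le T}\|V_n'-y\|\le2m+\sqrt2+\sqrt{2\log L},
\]
and \eqref{eq:point} follows because $\varepsilon\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
1. Take $\ell_k$, $\phi_k$ and $\pi_N$ from Theorem~\ref{th:series}.
Apply Lemma~\ref{l:interval} to the vectors $(\ell_k(V_n))_{k\le N}$, the point $(\ell_k(y))_{k\le N}$ and the norm $z\mapsto\|\sum_kz_k\phi_k\|\le|z|$.
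This gives \eqref{eq:point} with $\pi_NV_n$ and $\pi_Ny$ in place of $V_n$ and $y$.
It remains to let $N\to\infty$ with $T$ fixed.

2. Write $u=u_T$, and let $c$ denote constants that depend only on $m$.
We first show that
\begin{equation}\label{eq:mean}
\ME d_H(\{V_1,\dots,V_T\},K_T)\le c\sqrt u,\qquad T\ge3.
\end{equation}

Since $K_T\subset uK$, Theorem~\ref{th:sudakov} provides a $\sqrt u$-net $y_1,\dots,y_M$ of $K_T$ with $y_i\in K_T$ and $\log M\le cu$.
By \eqref{eq:point} and \eqref{eq:max},
\[
\ME\sup_{y\in K_T}\min_{n\le T}\|V_n-y\|
\le\sqrt u+\max_i\ME\min_{n\le T}\|V_n-y_i\|+\sqrt{2\log M}\le c\sqrt u.
\]

In the other direction, the Hahn--Banach theorem gives
\[
\max_{n\le T}\dist(V_n,K_T)=\sup_{\|\ell\|\le1}\Bigl(\max_{n\le T}\ell(V_n)-h_T(\ell)\Bigr).
\]
Let $\delta=u^{-1/2}$.
By Theorem~\ref{th:sudakov}, the unit ball of $\BB^*$ contains a $\delta$-net $\ell^1,\dots,\ell^{M'}$ for the seminorm $|\cdot|_2$ with $\log M'\le cu$.
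Put $R_n=\sup\{\ell(V_n):\|\ell\|\le2,\ |\ell|_2\le\delta\}$.
Since $|h_T(\ell)-h_T(\ell')|\le u|\ell-\ell'|_2$, we have
\[
\max_{n\le T}\dist(V_n,K_T)\le\max_i\Bigl(\max_{n\le T}\ell^i(V_n)-h_T(\ell^i)\Bigr)+\max_{n\le T}R_n+\delta u.
\]
By \eqref{eq:max}, the mean of the right-hand side is at most $\sqrt{2\log M'}+(2m+\delta u)+\delta u\le c\sqrt u$.
This proves \eqref{eq:mean}.

By Theorem~\ref{th:conc}, the distance in \eqref{eq:mean} exceeds its mean by more than $\sqrt u$ with probability at most $e^{-u/2}$.
This is summable along $T=2^j$.
By stationarity and the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:dyadic}
d_H\bigl(\{V_n\}_{1\le n\le2^j},K_{2^j}\bigr)+d_H\bigl(\{V_n\}_{2^j<n\le2^{j+1}},K_{2^j}\bigr)=O(j^{1/4}).
\end{equation}
For $2^j\le T\le2^{j+1}$ we have $K_{2^j}\subset K_T\subset K_{2^j}+K$ by \eqref{eq:KT}, and the second statement follows.

3. By the second statement, $\dist(V_n/u_n,K_n/u_n)\to0$.
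Since $K_n/u_n\subset K$, the sequence is relatively compact and its limit points belong to $C$.
Conversely, let $y_i$ and $T_i$ be as in \eqref{eq:C}, and let $2^j\le T_i<2^{j+1}$.
By \eqref{eq:KT} and \eqref{eq:dyadic}, there is $n_i\in(2^j,2^{j+1}]$ with $\|V_{n_i}-y_i\|=O(j^{1/4})$.
As $u_{n_i}/u_{T_i}\to1$, the sequence $V_{n_i}/u_{n_i}$ converges to the limit \eqref{eq:C}.
\end{proof}

\begin{remark}
Stationarity cannot be replaced by equality of the marginal laws.
Let $\eta,\xi_1,\xi_2,\dots$ be independent standard normal variables.
Put $V_n=(\xi_n,\eta)$ for even $n$ and $V_n=(\eta,\xi_n)$ for odd $n$.
Each $V_n$ is standard normal in $\R^2$, but the normalized sample converges to a cross.
We do not claim that the exponent $1/4$ in Theorem~\ref{th:convex} is optimal.
\end{remark}

\section{Asymptotic growth of self-similar processes}\label{s:3}

From now on, $X=\{X_t,t\ge0\}$ is a continuous centered Gaussian process, self-similar with exponent $\rho>0$ and normalized by $\ME X_1^2=1$.
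Its Lamperti transform $Y$ is stationary, and
\[
r(s)=\ME Y_0Y_s=\int_\R e^{is\lambda}\,\mu(d\lambda),
\]
where the spectral measure $\mu$ is a symmetric probability measure.
Let $\HH$ be the real Hilbert space of all $f\in L^2(\mu)$ with $f(-\lambda)=\overline{f(\lambda)}$.
We write $\|f\|_2$ and $\langle f,g\rangle$ for its norm and inner product, and we put $e_s(\lambda)=e^{is\lambda}$.
There is an isonormal Gaussian process $G$ on $\HH$ with $Y_s=G(e_s)$.

Let $\BB$ be the space of continuous functions $x$ on $[0,\infty)$ with $x(v)=o(v^{2\rho})$ as $v\to\infty$, equipped with the norm
\[
\|x\|=\sup_{v\ge0}\frac{|x(v)|}{1+v^{2\rho}}.
\]
Convergence in $\BB$ implies uniform convergence on bounded intervals.
By \eqref{eq:MRS}, $X\in\BB$ almost surely.
The rescaled paths
\[
V_s(v)=e^{-\rho s}X_{e^sv},\qquad s\in\R,
\]
form a stationary Gaussian process in $\BB$.

The Cameron--Martin space of $X$ consists of the functions $v\mapsto v^\rho\langle f,e_{\log v}\rangle$, $f\in\HH$, and we identify such a function with $f$.
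Then $\|f\|\le\|f\|_2$, the set $K$ is the unit ball of $\HH$, and on $K$ the topology of $\BB$ coincides with the weak topology of $\HH$.
Each $\ell\in\BB^*$ is represented on $\HH$ by some $g_\ell\in\HH$, and $\ell(V_n)=G(e_ng_\ell)$.
The elements $g_\ell$ are dense in $\HH$.
Hence the sets $K_T$ of Section~\ref{s:2} take the form
\begin{gather*}
K_T=\{f\in\HH:\ \langle f,g\rangle\le h_T(g)\ \text{for all }g\in\HH\},\\
h_T(g)=\ME\max_{1\le n\le T}G(e_ng).
\end{gather*}
In words, $h_T(g)$ is the expected maximum of the stationary Gaussian sequence with spectral measure $|g|^2\mu$.
The function $h_T/u_T$ is $1$-Lipschitz on $\HH$, and
\begin{equation}\label{eq:mono}
h_T(g')\le h_T(g)\qquad\text{if }|g'|\le|g|.
\end{equation}
Indeed, the sequence with spectral measure $|g|^2\mu$ is the sum of independent sequences with spectral measures $|g'|^2\mu$ and $(|g|^2-|g'|^2)\mu$, and Jensen's inequality applies.

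\begin{definition}
A set $D\subset\HH$ is called \emph{solid} if $f\in D$, $f'\in\HH$ and $|f'|\le|f|$ a.e.\ imply $f'\in D$.
\end{definition}

Let $C$ be defined by \eqref{eq:C}.
The next theorem is the main result of this section.

\begin{thm}\label{th:strassen}
For every process $X$ as above the following holds.
\begin{enumerate}
\item Almost surely, as $t\to\infty$,
\[
d_H\bigl(\{a^{-\rho}X_{a\,\cdot}:1\le a\le t\},\,K_{\log t}\bigr)=O\bigl((\log\log t)^{1/4}\bigr).
\]
\item Almost surely, the family $X_{t\,\cdot}/(t^\rho\sqrt{2\log\log t})$, $t\ge3$, is relatively compact in $\BB$, and its set of limit points as $t\to\infty$ is $C$.
In particular,
\begin{equation}\label{eq:constant}
\limsup_{t\to\infty}\frac{|X_t|}{t^\rho\sqrt{2\log\log t}}=\max_{f\in C}\int|f|\,d\mu\quad\text{a.s.}
\end{equation}
\item The set $C$ is a nonempty, weakly closed and solid subset of $K$.
\item Let $f\in\HH$ and $T_i\to\infty$. Then $\dist(f,K_{T_i}/u_{T_i})\to0$ if and only if
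\begin{equation}\label{eq:crit}
\liminf_{i\to\infty}h_{T_i}(g)/u_{T_i}\ge\langle f,g\rangle\quad\text{for all }g\in\HH.
\end{equation}
Thus $f\in C$ if and only if \eqref{eq:crit} holds along some sequence $T_i\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $w$ be a function with $|w|\le1$ and $w(-\lambda)=\overline{w(\lambda)}$.
If $f\in K_T$, then by \eqref{eq:mono}
\[
\langle wf,g\rangle=\langle f,\bar wg\rangle\le h_T(\bar wg)\le h_T(g).
\]
So $K_T$ is solid.
Multiplication by $w$ is weakly continuous, and therefore $C$ is solid as well.
It contains $0$ and is closed, being an upper limit of sets.
This proves the third statement.

The operator $S_\tau x(v)=e^{-\rho\tau}x(e^\tau v)$ on $\BB$ has norm at most $e^{\rho|\tau|}$.
It maps $V_n$ to $V_{n+\tau}$, and it acts on $\HH$ as multiplication by $e_{-\tau}$, so it preserves $K_T$.
Consequently,
\[
\dist(V_{n+\tau},K_T)\le e^\rho\dist(V_n,K_T),\qquad|\tau|\le1.
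\]
The first two statements now follow from Theorem~\ref{th:convex} with $T=\log t$.
To get \eqref{eq:constant}, evaluate the paths at $v=1$ and use the solidity of $C$.

It remains to prove the fourth statement.
If $y_i\in K_{T_i}$ and $y_i/u_{T_i}\to f$ in $\BB$, then the convergence is also weak in $\HH$, and \eqref{eq:crit} follows.
Conversely,
\[
\dist(f,K_T/u_T)=\sup_{\|\ell\|\le1}\bigl(\langle f,g_\ell\rangle-h_T(g_\ell)/u_T\bigr).
\]
The set $\{g_\ell:\|\ell\|\le1\}$ is totally bounded in $\HH$ by Theorem~\ref{th:sudakov}, and the functions $h_T/u_T$ are $1$-Lipschitz.
Hence \eqref{eq:crit} implies that this supremum tends to zero.
\end{proof}

\begin{remark}\label{r:atoms}
1) If $\lim_{T\to\infty}h_T(g)/u_T$ exists for every $g$, then $C$ is the convex set with this support function.

2) Atoms of $\mu$ do not contribute to $C$.
If $g$ is supported on finitely many atoms, then all $e_ng$ lie in a fixed finite-dimensional space, so $h_T(g)$ is bounded.
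By the Lipschitz property, $h_T(g)=o(u_T)$ for every $g$ supported on the atoms.
Thus $C$ is determined by the continuous part of $\mu$.
Recall that $Y$ is ergodic exactly when $\mu$ has no atoms; in this case we call $X$ \emph{ergodic}.
\end{remark}

\section{Memory and the size of the cluster set}\label{s:4}

In this section we show that the cluster set is large if strong correlations are rare.

\begin{definition}
A finite measure $\nu$ on $\R$ with Fourier transform $\hat\nu$ \emph{decorrelates with exponent} $a\in[0,1]$ if, for every $\varepsilon>0$,
\[
\Leb\{s\in[0,T]:|\hat\nu(s)|>\varepsilon\}\le T^{1-a+o(1)},\qquad T\to\infty.
\]
\end{definition}

This property is clearly preserved under limits in total variation.
It is also inherited by every finite measure $\nu'\ll\nu$.
To see this, approximate $d\nu'/d\nu$ in $L^1(\nu)$ by trigonometric polynomials; then $\hat\nu'$ is uniformly approximated by finite linear combinations of translates of $\hat\nu$.
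Since Fourier transforms are uniformly continuous, the same bound holds for the number of integers $|n|\le T$ with $|\hat\nu'(n)|>\varepsilon$.

For an even Borel function $d\colon\R\to[0,1]$ put
\[
K[d]=\Bigl\{f\in\HH:\ \int_{\{d\le a\}}|f|^2\,d\mu\le a\ \text{for all }a\in[0,1]\Bigr\}.
\]
If $d$ is a constant $d_0$, then $K[d]=\sqrt{d_0}\,K$.
The lower local dimension of $\mu$, which is at most $1$ for $\mu$-almost all $\lambda$, is
\[
d_\mu(\lambda)=\liminf_{\delta\downarrow0}\frac{\log\mu([\lambda-\delta,\lambda+\delta])}{\log\delta}.
\]

\begin{thm}\label{th:inner}
Assume that, for every $a\in[0,1)$, the restriction of $\mu$ to $\{d>a\}$ decorrelates with exponent $a$.
Then $\dist(f,K_T/u_T)\to0$ as $T\to\infty$ for every $f\in K[d]$.
In particular, $K[d]\subset C$.
The assumption is always satisfied by $d=d_\mu$.
\end{thm}

\begin{proof}
1. Fix $f\in K[d]$ and $g\in\HH$.
By Theorem~\ref{th:strassen}, it suffices to show that $\liminf_{T\to\infty}h_T(g)/u_T\ge\langle f,g\rangle$.
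Take an integer $p$, and for $1\le i\le p$ put
\begin{gather*}
B_i=\Bigl\{\frac{i-1}p<d\le\frac ip\Bigr\},\qquad g_i=g\ind_{B_i},\qquad
\Sigma_i=\sum_{l\le i}\|f\ind_{B_l}\|_2^2\le\frac ip,\\
x_i=\bigl((\Sigma_i-2/p)_+-(\Sigma_{i-1}-2/p)_+\bigr)^{1/2},\qquad\Sigma_0=0.
\end{gather*}
We have $x_i\le\|f\ind_{B_i}\|_2$ and $\sum_i(\|f\ind_{B_i}\|_2-x_i)^2\le2/p$.
Since $f=0$ a.e.\ on $\{d=0\}$, it follows that
\begin{equation}\label{eq:fg}
\langle f,g\rangle\le\sum_{i\in I}x_i\|g_i\|_2+\sqrt{2/p}\,\|g\|_2,\qquad I=\{i:x_i>0,\ g_i\ne0\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
\sum_{l\le i}x_l^2\le\frac{i-2}p\qquad\text{for }i\in I.
\end{equation}

The sequences $\xi^i_n=G(e_ng_i)/\|g_i\|_2$, $i\in I$, are independent and have unit variance.
Start with the set $\{1,\dots,T\}$ and, for each $i\in I$ in increasing order, keep only those $n$ with $\xi_n^i\ge x_iu_T$.
Let $A$ and $A'$ be the sets before and after step $i$, and let $q_i=\prob(\xi^i_0\ge x_iu_T)=T^{-x_i^2+o(1)}$.
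Call the step successful if $|A'|\ge q_i|A|/2$.

Condition on the previous steps and suppose that they were successful.
By \eqref{eq:budget}, the conditional mean $M=q_i|A|$ of $|A'|$ is at least $T^{1-(i-2)/p+o(1)}$.
Fix $\varepsilon>0$.
If the correlation of $\xi^i_n$ and $\xi^i_{n'}$ is at most $\varepsilon$, then both indices are kept with probability at most
\[
\prob(\xi^i_n+\xi^i_{n'}\ge2x_iu_T)\le T^{-2x_i^2/(1+\varepsilon)}\le q_i^2\,T^{2\varepsilon+o(1)}.
\]
For each $n$ there are at most $T^{1-(i-1)/p+o(1)}$ remaining indices $n'$, because $|g_i|^2\mu$ decorrelates with exponent $(i-1)/p$.
Hence the conditional second moment of $|A'|$ is at most
\[
M^2T^{2\varepsilon+o(1)}+MT^{1-(i-1)/p+o(1)}\le M^2T^{2\varepsilon+o(1)}.
\]
By the Paley--Zygmund inequality, the step is successful with conditional probability at least $T^{-2\varepsilon+o(1)}$.

If all steps are successful, the final set is nonempty.
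So, with $g'=\sum_{i\in I}g_i$,
\[
\prob\Bigl(\max_{n\le T}G(e_ng')\ge u_T\sum_{i\in I}x_i\|g_i\|_2\Bigr)\ge T^{-2p\varepsilon+o(1)}.
\]
Comparing this with Theorem~\ref{th:conc} and using \eqref{eq:mono}, we get
\[
\frac{h_T(g)}{u_T}\ge\frac{h_T(g')}{u_T}\ge\sum_{i\in I}x_i\|g_i\|_2-\|g\|_2\sqrt{2p\varepsilon}-o(1).
\]
Let $T\to\infty$, then $\varepsilon\downarrow0$, and finally $p\to\infty$ in \eqref{eq:fg}.

2. The restriction of $\mu$ to $\{d_\mu>a\}$ is a limit in total variation of its restrictions $\nu$ to the sets
\[
\{\lambda:\ d_\mu(\lambda)>a,\ \mu([\lambda-\delta,\lambda+\delta])\le\delta^a\ \text{for all }\delta\le1/k\},\qquad k\ge1.
\]
Each such $\nu$ gives mass $O(\delta^a)$ to every interval of length $\delta$.
As in \cite{Strichartz}, this implies
\[
\int_\R e^{-s^2/(2T^2)}|\hat\nu(s)|^2ds=\sqrt{2\pi}\,T\iint e^{-T^2(\lambda-\lambda')^2/2}\,\nu(d\lambda)\,\nu(d\lambda')=O(T^{1-a}).
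\]
By Chebyshev's inequality, $\nu$ decorrelates with exponent $a$.
\end{proof}

\begin{corollary}\label{c:classical}
\leavevmode
\begin{enumerate}
\item If $d_\mu\ge d_0$ $\mu$-a.e., then $\sqrt{d_0}\,K\subset C$, and the constant \eqref{eq:constant} is at least $\sqrt{d_0}$.
\item If $\Leb\{s\in[0,T]:|r(s)|>\varepsilon\}\le T^{o(1)}$ for every $\varepsilon>0$, then $K_T/u_T\to K$ in the Hausdorff distance.
Thus Strassen's law holds and \eqref{eq:MRS} is an equality.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:inner} with $d=d_\mu$ and with $d\equiv1$, respectively, and use the compactness of $K$.
\end{proof}

\begin{remark}
The second statement does not require $r(s)\to0$.
For example, it covers the centered middle-third Cantor measure, by the large deviation bound for Fourier transforms of self-similar measures \cite{Tsujii}.

It also contains the classical case of a continuous Volterra process $X_t=\int_0^tk(t,s)\,dW_s$ whose kernel is homogeneous of degree $\rho-\frac12$.
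Here $Y$ is a moving average with the square integrable kernel $e^{-v/2}k(1,e^{-v})$, $v>0$, and so $r(s)\to0$.
This applies to \eqref{eq:volterra} for $\alpha>-\frac12$, $\gamma>-1$ and $\rho=\alpha+\beta+\gamma+\frac32>0$.
Without our normalization, the upper limit in \cite[Theorem~2.3]{MRS} therefore equals $(\ME X_1^2)^{1/2}$.
\end{remark}

\section{Processes with a prescribed cluster set}\label{s:5}

To compare different ergodic processes, we place their spaces $\HH$ on a common footing.
Let $\mu$ have no atoms, and let $\Lambda\colon[0,1)\to[0,\infty)$ be the quantile function of $|\lambda|$ under $\mu$.
The map $f\mapsto f\circ\Lambda$ identifies $\HH$ with the complex space $L^2[0,1]$, endowed with the inner product $\operatorname{Re}\int f\bar g$.
It respects moduli and sends $e_n$ to $e^{in\Lambda}$.
We use this identification throughout the section.

\begin{thm}\label{th:all}
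Let $\rho>0$, and let $D$ be a subset of the closed unit ball of $L^2[0,1]$.
Then $D$ is the cluster set $C$ of some continuous centered ergodic $\rho$-self-similar Gaussian process with $\ME X_1^2=1$ if and only if $D$ is nonempty, weakly closed and solid.
\end{thm}

\begin{thm}\label{th:sharp}
Let $\rho>0$, and let $d\colon[0,1]\to[0,1]$ be a Borel function.
There is a process of the same class such that $d_\mu\circ\Lambda=d$ a.e.\ and $C=K[d_\mu]$.
\end{thm}

\begin{remark}
For $D=cK$ with $c\in[0,1]$, Theorem~\ref{th:all} gives an ergodic process whose constant \eqref{eq:constant} equals $c$.
For $D=\{f:|f|\le1\}$ the constant equals $1$, but Strassen's law fails.
The union of the unit balls of $L^2[0,\frac12]$ and $L^2[\frac12,1]$ is a non-convex cluster set, although every $K_T$ is convex.
Theorem~\ref{th:sharp} shows that the bound $\sqrt{d_0}$ in Corollary~\ref{c:classical} is attained for every $d_0\in[0,1]$.
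\end{remark}

Both proofs use the same construction.
Expand $x\in[0,1)$ in base $2$, with no infinite tail of ones.
We define digits $\varepsilon_1(x),\varepsilon_2(x),\dots$ recursively.
A \emph{rule} declares position $j$ active or idle, depending only on $\varepsilon_1(x),\dots,\varepsilon_{j-1}(x)$.
At an idle position $\varepsilon_j(x)=0$.
At an active position $\varepsilon_j(x)$ is the first binary digit of $x$ that has not yet been used.
In our rules every $x$ has infinitely many active positions, so the function
\[
\Lambda(x)=2\pi\sum_{j\ge1}\varepsilon_j(x)2^{-j}
\]
is strictly increasing.
The sets on which $\varepsilon_1,\dots,\varepsilon_j$ are constant are dyadic intervals; we call them \emph{cells of level} $j$.

Let $\mu$ be the law of $\pm\Lambda(x)$, with $x$ uniform and an independent symmetric sign.
It has no atoms, and its support is compact.
So the corresponding stationary process $Y$ has continuous paths.
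By Marcus's theorem \cite{Marcus} applied to $Y_{-s}$, the process $X_t=t^\rho Y_{\log t}$ is also continuous at $0$.

\begin{lemma}\label{l:cover}
Let $L,q\ge1$ be integers, $T=2^L$, and let $A\subset[0,1)$ be a Borel set.
Let $J\subset\{1,\dots,L+q\}$ be a union of $R$ disjoint intervals of integers that contains every position $j\le L+q$ active for some $x\in A$.
If $g$ vanishes outside $A$, then
\[
\frac{h_T(g)}{u_T}\le\|g\|_2\biggl(\sqrt{\frac{|J|+Rq}{L}}+2\pi(R+1)2^{-q}\biggr).
\]
\end{lemma}

\begin{proof}
An interval $(a,b]$ of $J$ contributes to $\Lambda(x)/2\pi$ a number $k2^{-b}$, where $k<2^{b-a}$ is a nonnegative integer.
Divide $[0,1)$ into $2^{b-a+q}$ equal parts, and record the part that contains the fractional part of $n2^{-b}$.
Doing this for every interval of $J$, we split $\{1,\dots,T\}$ into at most $2^{|J|+Rq}$ classes.

If $n$ and $n'$ are in the same class, then each number $(n-n')k2^{-b}$ is within $2^{-q}$ of an integer.
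The positions beyond $L+q$ contribute at most $2^{-q}$ to $|n-n'|\Lambda(x)/2\pi$.
Hence $|e_n-e_{n'}|\le2\pi(R+1)2^{-q}$ on $A$.
Choose one representative in each class, and apply \eqref{eq:max} separately to the representatives and to the differences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Necessity is contained in Theorem~\ref{th:strassen}.
Let $D$ be nonempty, weakly closed and solid.

1. \emph{Targets.}
Given a finite partition of $[0,1)$ into intervals $A$, put
\[
\tilde g=\sum_A|A|^{-1/2}\|g\ind_A\|_2\,\ind_A.
\]
Let $\omega(g,k)$ be the supremum of $\|\tilde g-|g|\|_2$ over all such partitions with mesh at most $2^{-k}$.
The map $g\mapsto\tilde g$ is $1$-Lipschitz, so approximation by continuous functions shows that $\omega(g,k)\to0$ as $k\to\infty$.

Take a countable set that is dense in norm in $\{f\in D:f\ge0\}$, and list it so that each element occurs infinitely often.
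Inserting sufficiently many zero functions in the list, we get a sequence $f_k\in D$ with $f_k\ge0$ and $\omega(f_k,k)\to0$.

2. \emph{The rule.}
We choose integers $0=p_0<p_1<p_2<\dots$ recursively, with $p_1\ge2$ and $p_k^2>\ell_k:=p_{k-1}^3+1$.
All positions $\ell_k$ are active for every $x$.
Let $\mathcal A_k$ be the partition into cells of level $\ell_k$.
Its mesh is at most $2^{-k}$, and its cardinality $N_k$ does not depend on $p_k$.

For $A\in\mathcal A_k$ put $b_A=\int_Af_k^2$, so that $\sum_Ab_A\le1$.
Choose disjoint intervals of integers $I_A\subset\{1,\dots,p_k\}$ with $|I_A|=\lfloor b_Ap_k\rfloor$.
For $x\in A$, a position $j\in(p_k^2,p_k^3]$ is active if and only if $j\in I_A+p_k\Z$.
We call the translates of $I_A$ in this range the \emph{runs} of $A$.
All other positions are idle.

In steps 3 and 4 we write $p=p_k$ and $q=\lceil\sqrt p\rceil$, and the tilde refers to $\mathcal A_k$.
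The symbol $\eta$ denotes quantities that tend to zero as $p\to\infty$ with the earlier stages fixed, uniformly in $A$ and $L$.
We take $p_k$ so large that $\eta\sqrt{N_k}\le1/k$ for each of the two quantities $\eta$ in \eqref{eq:up} and \eqref{eq:low}.
Note that, for fixed $g$,
\begin{equation}\label{eq:sum}
\sum_A\|g\ind_A\|_2\le\sqrt{N_k}\,\|g\|_2,\qquad
\sum_A\|g\ind_A\|_2\sqrt{b_A}=\int\tilde g\tilde f_k=\int|g|f_k+o(1)
\end{equation}
as $k\to\infty$.

3. \emph{Upper bound.}
Let $T=2^L$ with $p_k^2/2\le L<p_{k+1}^2/2$, so that $L+q\le p_{k+1}^2$.
For $A\in\mathcal A_k$ apply Lemma~\ref{l:cover}, taking for $J$ the part of $\{1,\dots,L+q\}$ covered by $[1,\ell_k]$, the runs of $A$ and the position $\ell_{k+1}$.
Then
\[
|J|\le b_AL+2p+\ell_k+1,\qquad R\le\min(L/p+2,\,p^2)+2.
\]
Therefore
\begin{equation}\label{eq:up}
h_T(g\ind_A)/u_T\le\|g\ind_A\|_2\bigl(\sqrt{b_A}+\eta\bigr).
\end{equation}
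Since $h_T$ is subadditive, \eqref{eq:sum} gives, uniformly in this range of $L$,
\begin{equation}\label{eq:upper}
h_T(g)/u_T\le\int|g|f_k+o(1),\qquad k\to\infty.
\end{equation}

4. \emph{Lower bound.}
Let $T=2^L$ with $L=p^3$.
Remove the last $q$ positions from each run of $A$, discarding shorter runs entirely, and let $J_A$ be the set of remaining positions.
There are $p^2-p$ runs, so $|J_A|/L\ge b_A-(q+2)/p$.
Let $M_A$ be the set of the $2^{|J_A|}$ subset sums of the numbers $2^{j-1}$, $j\in J_A$.
Consider the times
\[
n=\sum_An_A,\qquad n_A\in M_A.
\]
They satisfy $0\le n<2^{L-q}$.

Put $\Lambda'=2\pi\sum_{j\le L}\varepsilon_j2^{-j}$; then $|n\Lambda-n\Lambda'|\le2\pi2^{-q}$.
If $x\in A$ and $j\in J_{A'}$ with $A'\ne A$, then the positions $j,\dots,j+q$ are idle for $x$.
So $2^{j-1}\Lambda'(x)/2\pi$ is within $2^{-q}$ of an integer.
Consequently,
\begin{equation}\label{eq:decouple}
|e_n-e^{in_A\Lambda'}|\le2\pi(L+1)2^{-q}\quad\text{on }A.
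\end{equation}

For $x$ uniform in $A$ the digits $\varepsilon_1,\dots,\varepsilon_L$ are independent, and those in the runs of $A$ are fair bits.
The difference of two distinct elements $n_A,n_A'$ of $M_A$ is an odd multiple of $2^{j-1}$ for some $j\in J_A$.
The digit $\varepsilon_j$ then contributes a zero factor to $\int_Ae^{i(n_A-n_A')\Lambda'}$.
Since $\tilde g$ is constant on $A$, the variables $G(e^{in_A\Lambda'}\tilde g\ind_A)$, $n_A\in M_A$, are independent with standard deviation $\|g\ind_A\|_2$.

The indices $n_A$ can be optimized separately for different cells.
Using \eqref{eq:decouple}, \eqref{eq:max} and \eqref{eq:iid}, we get
\begin{equation}\label{eq:low}
h_T(\tilde g)/u_T\ge\sum_A\|g\ind_A\|_2\bigl(\sqrt{b_A}-\eta\bigr).
\end{equation}
By \eqref{eq:mono} we have $h_T(g)=h_T(|g|)$, and $|h_T(|g|)-h_T(\tilde g)|\le u_T\,\omega(g,k)$.
Hence, by \eqref{eq:sum},
\begin{equation}\label{eq:lower}
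h_T(g)/u_T\ge\int|g|f_k-o(1),\qquad T=2^{p_k^3},\quad k\to\infty.
\end{equation}

5. \emph{Conclusion.}
Let $f$ belong to the countable set of step 1.
Then $f_k=f$ for infinitely many $k$, and \eqref{eq:lower} together with \eqref{eq:crit} gives $f\in C$.
Since $C$ is closed and solid, $D\subset C$.

Conversely, let $f\in C$.
Then \eqref{eq:crit} holds along some $T_i$, and rounding up we may take $T_i$ to be powers of $2$.
Let $k_i$ be the corresponding indices from step 3.
Passing to a subsequence, assume that $f_{k_i}$ converges weakly to some $f^*\in D$.
By \eqref{eq:upper}, $\langle f,g\rangle\le\int|g|f^*$ for all $g$.
This means that $|f|\le f^*$, and so $f\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Divide the positions into the blocks $((k-1)^2,k^2]$, $k\ge1$.
Let $d_k(x)$ be the average of $d$ over the cell of level $(k-1)^2$ that contains $x$.
Declare the first $\max(1,\lceil(2k-1)d_k(x)\rceil)$ positions of the $k$th block active, and the others idle.
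The cells shrink to points, so $d_k\to d$ a.e.\ by the Lebesgue differentiation theorem.
Thus, for almost every $x$, the cell of level $L$ that contains $x$ has length $2^{-(d(x)+o(1))L}$.

These lengths are the masses of the dyadic intervals of length $2^{-L}$ under the law of $\Lambda/2\pi$.
The dyadic intervals whose mass is less than $L^{-2}$ times the mass of the concentric interval of triple length have total mass at most $3L^{-2}$.
By the Borel--Cantelli lemma, dyadic and centered intervals give the same local dimension almost everywhere.
Hence $d_\mu\circ\Lambda=d$ a.e., and $K[d_\mu]\subset C$ by Theorem~\ref{th:inner}.

For the opposite inclusion, fix $a\in[0,1]$ and $\delta>0$, and let
\[
A_M=\{x:\ d_k(x)\le a+\delta\ \text{for all }k\ge M\}.
\]
Lemma~\ref{l:cover} applies to $A_M$ with $q=\lceil L^{1/4}\rceil$, $R=O(\sqrt L)$ and $|J|\le(a+\delta)L+O(\sqrt L)$.
It gives
\[
\limsup_{T\to\infty}h_T(g)/u_T\le\sqrt{a+\delta}\,\|g\|_2
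\]
for every $g$ vanishing outside $A_M$.
For $f\in C$, take $g=f\ind_{A_M}$ in \eqref{eq:crit}; this yields $\int_{A_M}|f|^2\le a+\delta$.
The sets $A_M$ increase, and their union contains almost all of $\{d\le a\}$.
Letting $M\to\infty$ and $\delta\downarrow0$, we obtain $f\in K[d_\mu]$.
\end{proof}

\begin{appendix}
\section{Auxiliary results}\label{s:A}

The first three theorems below are standard; see \cite{Bogachev,Ledoux,LT}.
We use the notation of Section~\ref{s:2}.

\begin{thm}[Gaussian concentration]\label{th:conc}
Let $\xi=\{\xi_z\}$ be a separable, a.s.\ bounded, centered Gaussian process with $\sup_z\ME\xi_z^2\le\tau^2$.
Let $\Psi=\Psi(\xi)$ be a measurable functional that is $1$-Lipschitz for the supremum norm.
Then $\ME e^{t(\Psi-\ME\Psi)}\le e^{t^2\tau^2/2}$ for all $t\in\R$.
In particular, $\Psi$ has variance at most $\tau^2$, and $\prob(\Psi\ge\ME\Psi+y)\le e^{-y^2/(2\tau^2)}$ for $y\ge0$.
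\end{thm}

For any such functionals $\Psi_1,\dots,\Psi_M$ it follows that
\begin{equation}\label{eq:max}
\ME\max_{i\le M}(\Psi_i-\ME\Psi_i)\le\tau\sqrt{2\log M}.
\end{equation}
For independent standard normal variables there is also an absolute constant $c_0$ with
\begin{equation}\label{eq:iid}
\ME\max_{i\le M}\xi_i\ge\sqrt{2\log M}-c_0,\qquad M\ge1.
\end{equation}

\begin{thm}[Sudakov's inequality and its dual]\label{th:sudakov}
There is an absolute constant $c_1$ such that, for every $\delta>0$, each of the following sets can be covered by at most $\exp(c_1(1+m^2/\delta^2))$ sets of diameter at most $\delta$: the unit ball of $\BB^*$ with the seminorm $|\cdot|_2$, and the set $K$ with the norm of $\BB$.
\end{thm}

\begin{thm}[Series expansion]\label{th:series}
There are $\ell_k\in\BB^*$ such that the variables $\ell_k(V_0)$ are independent standard normal and the vectors $\phi_k=\ME[\ell_k(V_0)V_0]$ form a finite or infinite orthonormal basis of the Cameron--Martin space.
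The projections $\pi_Ny=\sum_{k\le N}\ell_k(y)\phi_k$ satisfy $\ME\|\pi_NV_0\|\le m$ and $\ME\|V_0-\pi_NV_0\|\to0$.
Moreover, $\pi_Ny\to y$ for every $y$ in the Cameron--Martin space.
\end{thm}

\begin{thm}[Harg\'e \cite{Harge}]\label{th:harge}
Let $\zeta$ be a standard normal vector in $\R^k$, and let $\psi\ge0$ be a log-concave function with $\ME\psi(\zeta)=1$.
Put $b=\ME[\psi(\zeta)\zeta]$.
Then, for every convex function $\varphi\colon\R^k\to[0,\infty)$,
\[
\ME[\psi(\zeta)\,\varphi(\zeta-b)]\le\ME\varphi(\zeta).
\]
\end{thm}
\end{appendix}

\end{document}
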